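# Normal Calibration of the Log-Variance SiZer Down to the Finest Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SiZer map for a log-variance function compares a local linear likelihood slope with normal quantiles, in Gaussian kernel windows holding as few as five squared residuals. These have exponential tails, so multiscale theory suggests that the finest rows should show spurious features. We prove the contrary for an equally spaced design, normal errors of constant variance, and locations away from the boundary. If the mean is known, the tail probabilities of the standardized slope are at most $1+O\{(nh)^{-1/3}\}$ times the normal ones, well into the large deviation range. If the mean is known or is estimated by a sufficiently accurate linear smoother, the Dümbgen–Spokoiny statistic over all bandwidths $1/n\le h\le1$ has its Gaussian limit. We also obtain the limiting error probability of a row with $h\to0$, which equals the Gaussian value when $nh\gg(\log n)^2$ and vanishes when $nh\ll(\log n)^2$. Normal calibration at the finest scales fails for the linearized slope and for the usual compactly supported kernels. The proofs rest on a sharp integral inequality, derived from Lagrange inversion and Binet's formula.

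Key words: Large deviations, Local likelihood, Multiscale test, Scale-space, SiZer, Variance function

## 1 Introduction

Consider the regression model

$$Y_i=m(X_i)+v(X_i)^{1/2}\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with design points in $[0,1]$, and let $s=\log v$. Yu and Jones (2004) estimated $s$ by fitting a local linear $\chi^2$ likelihood to the squared residuals. Park and Huh (2013) turned this estimator into a SiZer map (Chaudhuri and Marron, 1999). Their map colors the pixel with location $x$ and bandwidth $h$ when the standardized slope exceeds a normal quantile of the type derived by Hannig and Marron (2006). Every pixel with effective sample size at least five is tested, which for an equally spaced design means $nh$ of about 2 or more. Their limit theory, however, keeps $h$ away from zero. We ask whether normal quantiles remain legitimate in the finest rows.

Earlier work suggests that they do not. Gaussian approximations to multiscale statistics of data with exponential tails require windows of more than $(\log n)^3$ observations in Schmidt-Hieber et al. (2013) and Frick et al. (2014). König et al. (2020) require more than $(\log n)^{12}$ in arbitrary dimension. Köhne and Mies (2025) showed that, without a minimal scale, the statistic of Dümbgen and Spokoiny (2001) can diverge even for sub-Gaussian noise. They recovered all scales for such noise by changing the statistic. For $\chi^2$ data, Brutsche and Riepl (2026) reached windows of bounded size by adding a Bernstein term to the threshold; they proved tightness and calibrated by simulation. Very short windows have also been handled with bounded summands (Dümbgen and Walther, 2008) and with likelihood ratios on unweighted windows (Rivera and Walther, 2013). Kabluchko and Wang (2014) showed that scans of a random walk are governed by whether the cumulant generating function lies below the normal one. For $\chi^2$ data it does not.

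Our main finding is that, for normal errors and an equally spaced design, the statistic of Park and Huh needs none of these modifications at interior locations. Its large deviation exponent lies above the normal exponent at every level. This gives a finite-sample tail bound, a Gaussian limit theorem covering windows of bounded size, and the exact limiting error probability of a row. The cited results treat other statistics, often under more general distributions. The property found here is specific: it is lost if the slope is linearized or the kernel is made compact.

Section 2 defines the statistic and states the results. Section 3 treats two related statistics for which normal calibration fails. Section 4 discusses limitations, and Section 5 contains the proofs.

## 2 Calibration of the log-variance SiZer

Section 2.1 describes the slope estimator, Section 2.2 treats a single pixel, and Section 2.3 treats the whole map and its rows. We use two assumptions.

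(A.1) $X_i=i/n$, the $\varepsilon_i$ are independent $N(0,1)$, and $v$ is a positive constant.

(A.2) Either $\widehat m=m$, or $\widehat m(X_i)=\sum_jL_{ij}Y_j$ with nonrandom weights such that, for some $\gamma>0$,

$$\max_i\Big[\{E\widehat m(X_i)-m(X_i)\}^2+|L_{ii}|+\sum_jL_{ij}^2\Big]=O(n^{-1/2-\gamma}).$$

For example, (A.2) holds if $m''$ is bounded and $\widehat m$ is the Gaussian kernel local linear estimator with pilot bandwidth $n^{-a}$, $1/8<a<1/2$.

### 2.1 The local likelihood slope

Write $N=nh$, $w_i=(X_i-x)/h$, $K(w)=e^{-w^2/2}$ and $\psi(w)=wK(w)$. Let $R_i=\{Y_i-m(X_i)\}^2$ and $\widehat R_i=\{Y_i-\widehat m(X_i)\}^2$. The estimator $\widehat s'_h(x)$ is the component $\beta_1$ of the minimizer of

$$\sum_{i=1}^nK(w_i)\big\{\beta_0+\beta_1(X_i-x)+\widehat R_ie^{-\beta_0-\beta_1(X_i-x)}\big\}.$$

Put $\bar w=\sum K(w_i)w_i/\sum K(w_i)$. Eliminating $\beta_0$ shows that $h\widehat s'_h(x)$ is the unique zero of the decreasing function

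$$b\mapsto\sum_{i=1}^nK(w_i)(w_i-\bar w)e^{-b(w_i-\bar w)}\widehat R_i.\tag{2.1}$$

With the standard deviation used by Park and Huh (2013) for a uniform design and normal errors, the test statistic is

$$T(x,h)=d_N\,h\,\widehat s'_h(x),\qquad d_N=(2\sqrt\pi N)^{1/2}.$$

### 2.2 Inference at a single pixel

Let $\bar\Phi=1-\Phi$ be the standard normal tail function.

**Theorem 1** *Suppose that (A.1) holds and $\widehat m=m$. There are absolute constants $c,C>0$ such that*

$$P\{|T(x,h)|\ge t\}\le2\bar\Phi(t)\exp\Big\{CN^{-1/3}-c\min\Big(\frac{t^4}N,\frac{t^3}{\sqrt N}\Big)\Big\}$$

*whenever $N\ge1$, $t\ge0$ and $\min(x,1-x)\ge Ch(1+\sqrt{\log N}+t/\sqrt N)$.*

For fixed interior $x$ and bounded $N$, the last condition allows $t$ up to order $n$. Throughout this range the normal $p$-value is conservative up to a factor $1+O(N^{-1/3})$.

### 2.3 Asymptotic results

Fix a compact interval $I\subset(0,1)$ of length $|I|>0$. Let $W$ be a two-sided Brownian motion. The Gaussian counterpart of $T$ is the local linear slope of white noise,

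$$Z(x,h)=(4\sqrt\pi h^3)^{1/2}\frac{\int_0^1(y-\bar y)K\{(y-x)/h\}\,dW(y)}{\int_0^1(y-\bar y)^2K\{(y-x)/h\}\,dy},$$

where $\bar y$ is the mean of $y\in[0,1]$ under the weight $K\{(y-x)/h\}$.

**Theorem 2** *Suppose that (A.1) and (A.2) hold. For each $n$, the data and $W$ can be defined on one probability space so that*

$$\sup_{1/n\le h\le1}\Big\{\sup_{x\in I}|T(x,h)|-\sup_{x\in I}|Z(x,h)|\Big\}\longrightarrow0\quad\text{in probability}.\tag{2.2}$$

*Moreover,*

$$\sup_{x\in I,\ 1/n\le h\le1}\Big\{|T(x,h)|-\sqrt{2\log(1/h)}\Big\}\longrightarrow\sup_{x\in I,\ 0<h\le1}\Big\{|Z(x,h)|-\sqrt{2\log(1/h)}\Big\}\tag{2.3}$$

*in distribution, and the limit is finite almost surely.*

By (2.2), any row thresholds that control the overall error probability for $Z$ do so asymptotically for $T$, after adding an arbitrarily small constant. For a single row no addition is needed. Define

$$\kappa=\frac1{\sqrt\pi}\Big(\frac{16}{3\sqrt3}-\frac3{2\sqrt2}-2\Big)=0.01046\ldots$$

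**Theorem 3** *Suppose that (A.1) and (A.2) hold. Let $h\to0$ with $nh\ge1$ and $(\log n)^2/(nh)\to\omega\in[0,\infty]$. Let $q=q_n>0$ satisfy*

$$\frac{\sqrt{3/2}\,|I|}{\pi h}e^{-q^2/2}\longrightarrow\tau\in(0,\infty).\tag{2.4}$$

*Then*

$$P\Big\{\sup_{x\in I}|T(x,h)|\ge q\Big\}\longrightarrow1-\exp(-\tau e^{-\kappa\omega}).$$

The corresponding limit for $Z$ is $1-e^{-\tau}$. The Gaussian approximation to a row thus breaks down at $nh\asymp(\log n)^2$, and it does so in the conservative direction.

**Remark** With $g$ pixels per row, Park and Huh (2013) use $q=\Phi^{-1}\{(1-\alpha/2)^{1/(\theta g)}\}$, where $\theta=2\Phi\{\sqrt{3\log g}\,|I|/(2gh)\}-1$. Suppose that $\log g\sim\log(1/h)$ and $gh/\sqrt{\log g}\to\infty$. Then $\theta g\sim|I|\sqrt{3\log g}/(h\sqrt{2\pi})$ and $q^2\sim2\log g$, so (2.4) holds with $\tau=-2\log(1-\alpha/2)$. The limit in Theorem 3 is then below $\alpha$ for every $\omega$.

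## 3 A comparison with related statistics

The standard deviation behind $T$ is derived from the linear approximation

$$T_1(x,h)=(\sqrt\pi N)^{-1/2}\sum_i\psi(w_i)(R_i/v-1).$$

Let $T_2$ be defined as $T$, but with a symmetric kernel that is positive on $(-1,1)$ and zero elsewhere, such as the Epanechnikov kernel.

**Proposition 1** *Suppose that (A.1) holds, $\widehat m=m$, and $nh=N\ge2$ is a fixed integer. For $j=1,2$ there is $c>0$ such that $P\{\sup_{x\in I}T_j(x,h)\ge c\log n\}\to1$.*

Normal thresholds are of order $\sqrt{\log n}$. Both statistics therefore color such a row with probability tending to one, whatever constant is used to standardize them.

## 4 Discussion

The results concern the null behavior of the map under normal errors, on an equally spaced design, and away from the boundary. We make no claim for other error distributions. The constants in Theorem 1 have not been evaluated.

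The underlying inequality is delicate. The sign of $\kappa$ is that of $3.0792-1.0607-2$. With $d$ covariates, the same expansion replaces this number by

$$\tfrac83(4/3)^{d/2}-\tfrac34\,2^{d/2}-2,$$

which is positive for $d=2$ and negative for $d=3$. The phenomenon should therefore not be expected in every dimension. Whether Theorems 1–3 extend to images is left open.

## 5 Appendix

Section 5.1 proves the key inequality, Section 5.2 proves Theorem 1, Section 5.3 proves Theorems 2 and 3, and Section 5.4 proves Proposition 1. By scale invariance we take $v=1$, so the $R_i$ are independent $\chi^2_1$. The positive constants $c,C$ may change from line to line. In Sections 5.1 and 5.2 they are absolute.

### 5.1 Preparatory results

For $u>0$ define

$$a(w)=\lambda u\,\psi(w)e^{uw},\qquad J(u)=\int_{\mathbb R}\log\{1+a(w)\}\,dw,\qquad\Lambda(u)=\min(u^3,u^4),$$

where $\lambda=\sqrt8$ if $u\le1$ and $\lambda=e$ if $u>1$. For $w<0$ and $y=-uw$ we have $-a=\lambda ye^{-y-y^2/(2u^2)}$. Hence

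$$a\ge-0.8\quad(u\le1),\qquad a\ge-e^{-1/(8u^2)}\quad(u>1).\tag{5.1}$$

The first bound uses $\max_yye^{-y-y^2/2}<0.276$. The second follows by treating $y\le1/2$ and $y>1/2$ separately.

**Lemma 1** *For all $u>0$,*

$$J(u)\ge2\sqrt\pi u^2\{1+\min(u^2,1)/100\}\quad\text{and}\quad J(u)\ge2\sqrt\pi u^2+c\Lambda(u).$$

*As $u\to0$, $J(u)=2\sqrt\pi u^2+2\pi\kappa u^4+O(u^6)$.*

*Proof.* Let $J_\lambda$ denote the integral with $\lambda$ held fixed. We consider $\lambda=\sqrt8$ with $0\le u\le1$, and $\lambda=e$ with $u\ge0$. On these ranges $1+a$ is bounded away from zero, locally uniformly in $u$, and $a$ has Gaussian decay. So $J_\lambda$ is analytic in $u$.

*Step 1: Taylor coefficients.* For small $u$, expand $\log(1+a)=\sum_k(-1)^{k-1}a^k/k$ and then $e^{kuw}$. The double series converges absolutely, and odd powers of $w$ integrate to zero. Since $\int w^{2j}e^{-kw^2/2}dw=\sqrt{2\pi}\,k^{-j-1/2}(2j)!/(2^jj!)$,

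$$J_\lambda(u)=2\pi\sum_{j\ge1}\frac{u^{2j}}{2^jj!}\sum_{k=1}^{2j}(-1)^{k-1}\binom{2j}kk^{j-1}\nu_k,\qquad\nu_k=\frac{\lambda^kk!}{\sqrt{2\pi}\,k^{k+1/2}}.\tag{5.2}$$

The coefficient of $u^2$ is $2\sqrt\pi\{1-(1-\lambda/\sqrt8)^2\}$. The coefficient of $u^4$ is $\pi(\nu_1-3\nu_2+3\nu_3-\nu_4)$, which equals $2\pi\kappa$ for $\lambda=\sqrt8$. This proves the expansion.

*Step 2: the $\nu_k$ are moments.* Binet's formula (Whittaker and Watson, 1927, §12.31) states that

$$\log\frac{k!\,e^k}{\sqrt{2\pi}\,k^{k+1/2}}=\int_0^\infty e^{-ky}\beta(y)\,dy,\qquad\beta(y)=\frac1y\Big(\frac12\coth\frac y2-\frac1y\Big)>0.$$

Let $\nu$ be the image under $y\mapsto(\lambda/e)e^{-y}$ of the convolution exponential $\delta_0+\sum_{j\ge1}\beta^{*j}/j!$. It is a positive measure on $(0,\lambda/e]$, and $\int r^k\nu(dr)=\nu_k$ for $k\ge1$.

*Step 3: summing the series.* Put $z=u^2$. For $0\le r\le\lambda/e$, define $\rho$ and $\Delta$ by

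$$\rho\,e^{-z(1-\rho)^2/2}=r,\qquad\Delta(z,r)=\tfrac12\{(1-r)^2-(1-\rho)^2\}.\tag{5.3}$$

We take $\rho\in[0,1]$ if $r\le1$. If $r>1$, which occurs only when $z\le1$, we take $\rho\in[1,1.05]$. This is possible because $1.05e^{-0.00125}>\sqrt8/e$.

On these ranges the left side of the equation has positive derivative in $\rho$, since $1+z\rho(1-\rho)>0$. So $\Delta$ is jointly analytic. It vanishes at $r=0$, so $\Delta/r$ is jointly analytic too. As $r\,\nu(dr)$ is a finite measure with compact support, $\int\Delta\,d\nu$ is analytic in $z$ and may be expanded under the integral.

Write $r=e^{-y}$, $\rho=e^{-\zeta}$ and $H(y)=(1-e^{-y})^2/2$. Then (5.3) reads $\zeta=y-zH(\zeta)$. Lagrange's theorem (Whittaker and Watson, 1927, §7.32) gives, for small $z$,

$$zH(\zeta)=y-\zeta=-\sum_{j\ge1}\frac{(-z)^j}{j!}\frac{d^{j-1}}{dy^{j-1}}H(y)^j.$$

The first term is $zH(y)$, and $\Delta=H(y)-H(\zeta)$. Expanding $H^j$ binomially, we get

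$$z\Delta(z,r)=\sum_{j\ge2}\frac{z^j}{2^jj!}\sum_{k=1}^{2j}(-1)^{k-1}\binom{2j}kk^{j-1}r^k.$$

Integrate against $\nu$ and compare with (5.2). By analytic continuation, on the whole of both ranges,

$$\frac{J_\lambda(u)}{2\sqrt\pi u^2}=1-\Big(1-\frac\lambda{\sqrt8}\Big)^2+\sqrt\pi\int\Delta(u^2,r)\,\nu(dr).\tag{5.4}$$

*Step 4: positivity.* Let $z\le1$. We have $\Delta=\frac12(\rho-r)(2-r-\rho)$, and (5.3) gives

$$\tfrac z2r(1-\rho)^2\le\rho-r\le\tfrac z2\rho(1-\rho)^2.$$

If $r\le1$, the upper bound is at most $(1-\rho)/8$, so $1-\rho\ge\frac89(1-r)$. Therefore

$$\Delta\ge\tfrac z2r(1-\rho)^3\ge0.35\,z\,r(1-r)^3.$$

If $r>1$, then $\Delta\ge-\frac z2\rho(\rho-1)^3\ge-10^{-4}zr$, while $r(1-r)^3<0$. Together these give

$$\int\Delta\,d\nu\ge z\{0.35(\nu_1-3\nu_2+3\nu_3-\nu_4)-10^{-4}\nu_1\}.$$

To five decimals, the moments are as follows.

| $\lambda$ | $\nu_1$ | $\nu_2$ | $\nu_3$ | $\nu_4$ |
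|---|---|---|---|---|
| $\sqrt8$ | 1.12838 | 1.12838 | 1.15817 | 1.19683 |
| $e$ | 1.08444 | 1.04221 | 1.02806 | 1.02101 |

In both cases $\nu_1-3\nu_2+3\nu_3-\nu_4>0.02$, so $\sqrt\pi\int\Delta\,d\nu\ge0.012z$. With $\lambda=\sqrt8$, (5.4) now proves the first inequality for $u\le1$.

With $\lambda=e$, only $r\le1$ occurs, and there $\rho$ and $\Delta$ are nondecreasing in $z$. Since $(1-e/\sqrt8)^2<0.002$, the right side of (5.4) exceeds $1.01$ for all $u\ge1$.

Finally, for $u>1$,

$$J(u)\ge\int_1^{2u}(uw-w^2/2)\,dw+\frac1u\int_0^\infty\log(1-ye^{1-y})\,dy\ge\tfrac23u^3-\tfrac u2-C.$$

This and the first inequality imply the second. ■

We now connect $J$ with the slope. Let $B(x,h)$ be the zero of $b\mapsto\sum_i\psi(w_i)e^{-bw_i}R_i$, and put

$$V^\pm(x)=\frac12\sum_{i=1}^na(\pm w_i)R_i,\qquad S^\pm=\sum_{i=1}^n\log\{1+a(\pm w_i)\}.$$

Define $\widehat B$ and $\widehat V^\pm$ in the same way from $\widehat R_i$. As usual for a monotone estimating equation (Daniels, 1983), a tail event for the root is a sign event for a sum:

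$$\{|B|\ge u\}=\{\min(V^+,V^-)\le0\},\qquad Ee^{-V^\pm}=e^{-S^\pm/2}.\tag{5.5}$$

Tilting a Gaussian kernel shifts it, a fact used for density estimation by Hjort and Jones (1996). Applied to (2.1), it gives

$$T(x,h)=d_N\{\widehat B(x+h\bar w,h)-\bar w\}.\tag{5.6}$$

We compare sums with integrals through total variation:

$$\Big|\sum_{i\in\mathbb Z}\varphi(w_i)-N\int\varphi\Big|\le\mathrm{TV}(\varphi).\tag{5.7}$$

**Lemma 2** *Let $N\ge1$, $t=d_Nu$ and $\min(x,1-x)\ge h(1+4u+3\sqrt{\log N})$. Then $|\bar w|\le C/N$ and*

$$S^\pm\ge t^2+cN\Lambda(u)-CN^{-1/3}.$$

*If $u\le1$, then with $p=a/(1+a)$,*

$$S^\pm=NJ(u)+O(u),\quad\sum_ip(\pm w_i)=O(Nu^4+u),\quad\frac12\sum_ip(\pm w_i)^2=t^2\{1+O(u^2+N^{-1})\}.$$

*Proof.* An index outside $\{1,\dots,n\}$ has $|w_i|\ge4u+3\sqrt{\log N}$, so $|a(\pm w_i)|\le3uN^{-1}|w_i|e^{-w_i^2/8}$. These terms sum to $O(u)$. Likewise the omitted values of $|\psi|$ sum to $O(1)$. By (5.7), $\sum_{i=1}^n\psi(w_i)=O(1)$, while $\sum_{i=1}^nK(w_i)\ge cN$. This bounds $\bar w$.

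The function $\log(1+a)$ has one maximum and one minimum, so by (5.1) its total variation is at most $C(u+u^2)$. Lemma 1 and (5.7) give $S^\pm\ge t^2+cN\Lambda(u)-C(u+u^2)$. The stated bound follows from

$$\sup_{u>0}\{C(u+u^2)-\tfrac c2N\Lambda(u)\}=O(N^{-1/3}).\tag{5.8}$$

For $u\le1$, the integrals $\int p$ and $\int p^2$ are even analytic functions of $u$. Their $u^2$ coefficients are $\sqrt{2\pi}\lambda-\sqrt\pi\lambda^2/2=0$ and $4\sqrt\pi$. The remaining claims follow from (5.7). ■

### 5.2 Proof of Theorem 1

We first show that, under the conditions of Lemma 2,

$$P(V^\pm\le0)\le\bar\Phi(t)\exp\{CN^{-1/3}-cN\Lambda(u)\}.\tag{5.9}$$

The two signs are treated alike, so we drop the superscript. Fix a small $u_0$ and a large $N_1$.

Suppose first that $u>u_0$ or $N<N_1$. Use $P(V\le0)\le e^{-S/2}$, Lemma 2 and $e^{-t^2/2}\le C(1+t)\bar\Phi(t)$. For large $t$ we must have $u>u_0$, so $N\Lambda(u)\ge ct^2$ absorbs the factor $C(1+t)$. For bounded $t$, $N$ is bounded too, and $CN^{-1/3}$ absorbs it.

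Now let $u\le u_0$ and $N\ge N_1$. Define $dQ=e^{S/2-V}dP$. Under $Q$ the variables $\{1+a(w_i)\}R_i$ are independent $\chi_1^2$, and

$$P(V\le0)=e^{-S/2}E_Q(e^V;V\le0).$$

By Lemma 2, $V$ has $Q$-mean $\mu=O(Nu^4+u)$ and $Q$-variance $\sigma^2=t^2\{1+O(u^2+N^{-1})\}$. The Berry–Esseen theorem gives

$$E_Q(e^V;V\le0)\le G(\mu,\sigma)+CN^{-1/2},$$

where $G(\mu,\sigma)$ is the same expectation for a $N(\mu,\sigma^2)$ variable.

We have $|\partial G/\partial\mu|\le\min(\sigma^{-1},\sigma^{-2})$. Also $G(0,\sigma)=e^{\sigma^2/2}\bar\Phi(\sigma)\ge c/(1+\sigma)$ is decreasing, and $\sigma G(0,\sigma)$ is increasing. Hence

$$E_Q(e^V;V\le0)\le e^{t^2/2}\bar\Phi(t)\{1+C(N^{-1/2}+u+\sqrt Nu^3)\}.$$

For any $c,C>0$, $\sup_{u>0}\{C(u+\sqrt Nu^3)-cNu^4\}=O(N^{-1/3})$. This proves (5.9).

By (5.6) and Lemma 2, $|T(x,h)|\ge t$ implies $d_N|B(x+h\bar w,h)|\ge t'=t-C_1N^{-1/2}$. If $t\le2C_1N^{-1/2}$, the bound in the theorem exceeds one for large $C$. Otherwise $t'\ge t/2$, and we apply (5.5) and (5.9) at $x+h\bar w$ with level $t'$. We have $\bar\Phi(t')\le\bar\Phi(t)\exp\{C(1+t)N^{-1/2}\}$, and the last factor is absorbed by (5.8). ■

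### 5.3 Proof of Theorems 2 and 3

Assume (A.1) and (A.2), and put $\ell=\log n$. We use the inequality

$$P\Big\{\sum_ib_i(R_i-1)>2\Big(y\sum_ib_i^2\Big)^{1/2}+2y\max_i|b_i|\Big\}\le e^{-y}.\tag{5.10}$$

This is Lemma 1 of Laurent and Massart (2000), whose proof allows coefficients of either sign.

**Lemma 3** *For some $\delta>0$, the following event $\mathcal E$ has probability tending to one: $\max_iR_i\le8\ell$, and $|\sum_{i\in A}(\widehat R_i-R_i)|\le n^{-2\delta}|A|^{1/2}$ for every set $A$ of consecutive indices.*

*Proof.* The first condition fails with probability $O(n^{-3})$. For the second, put $e_i=\widehat m(X_i)-m(X_i)$ and $\xi=n^{-1/2-\gamma}$. Then $\widehat R_i-R_i=e_i^2-2\varepsilon_ie_i$ and $\max_ie_i^2=O_P(\ell\xi)$.

The sum $\sum_A\varepsilon_iEe_i$ is centered normal with variance $O(|A|\xi)$. The Gaussian quadratic form $\sum_{i\in A}\sum_j\varepsilon_iL_{ij}\varepsilon_j$ has mean $O(|A|\xi)$ and squared Frobenius norm $O(|A|\xi)$. Diagonalize it, apply (5.10) with $y=3\ell$, and take a union bound over the at most $n^2$ sets $A$. This gives

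$$\max_A|A|^{-1/2}\Big|\sum_A(\widehat R_i-R_i)\Big|=O_P\{\ell(\sqrt n\,\xi+\sqrt\xi)\}.\qquad■$$

**Lemma 4** *On a suitable probability space, $\sup\{|T(x,h)-Z(x,h)|:x\in I,\ \ell^4\le N\le n\}=O_P(1/\ell)$.*

*Proof.* By Komlós et al. (1976), we may assume that

$$\sup_{0\le y\le1}\Big|\sum_{i\le ny}(R_i-1)-\sqrt{2n}\,W(y)\Big|=O_P(\ell).$$

Consider functions with $|\varphi|+|\varphi'|\le Ce^{-w^2/4}$. Summation by parts about $x$ and Lemma 3 give, uniformly in $\varphi$, $x$ and $h$,

$$\sum_i\varphi(w_i)(\widehat R_i-1)=\sqrt{2n}\int_0^1\varphi\Big(\frac{y-x}h\Big)dW(y)+O_P(\ell+\sqrt Nn^{-2\delta}).\tag{5.11}$$

By Lévy's modulus of continuity, both sides are $O_P(\sqrt{N\ell})$ uniformly.

Here $\bar w$ is bounded and $\Sigma=\sum_iK(w_i)(w_i-\bar w)^2\asymp N$. Put $F=\sum_iK(w_i)(w_i-\bar w)(\widehat R_i-1)$. For $|b|\le1$, the function (2.1) equals

$$F-b\Sigma+O_P(Nb^2+|b|\sqrt{N\ell}).$$

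By monotonicity its zero is $O_P(\sqrt{\ell/N})$, and hence equals $F/\Sigma+O_P(\ell/N)$. By (5.7), $\bar w$ and $\Sigma/N$ differ from their integral versions by $O(1/N)$. Applying (5.11) to $F$ gives $T-Z=O_P(\ell/\sqrt N+n^{-2\delta})$ uniformly. ■

Define $Z^\circ(x,h)=\{2/(\sqrt\pi h)\}^{1/2}\int_{\mathbb R}\psi\{(y-x)/h\}\,dW(y)$. As a function of $x/h$, it is stationary with covariance

$$\Gamma(s)=(1-s^2/2)e^{-s^2/4},\qquad\Gamma''(0)=-3/2,\qquad\Gamma^{(4)}(0)=15/4.$$

Integration by parts shows that $\sup_{x\in I}|Z-Z^\circ|=O(e^{-c/h^2})$ almost surely as $h\to0$.

**Lemma 5** *Almost surely, $\sup_{x\in I}|Z(x,h)|-\sqrt{2\log(1/h)}\to0$ as $h\to0$.*

*Proof.* We may replace $Z$ by $Z^\circ$. Put $z=\log(1/h)$. By Lévy's modulus, $h\partial_xZ^\circ$ and $h\partial_hZ^\circ$ are $O(\sqrt z)$. It therefore suffices to consider the rows $z=\sqrt j$, $j\in\mathbb N$, and locations spaced $h/z$ apart.

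Fix $\epsilon>0$. The maximum over such a row exceeds $\sqrt{2z}+\epsilon$ with probability at most $Cze^{-\epsilon\sqrt{2z}}$. For the lower bound, truncate $\psi$ at $|w|=z$, which changes $Z^\circ$ and its variance by $O(e^{-cz^2})$. Locations $2hz$ apart then give independent variables. All of them lie below $\sqrt{2z}-\epsilon$ with probability at most $\exp(-cz^{-3/2}e^{\epsilon\sqrt{2z}})$. Both bounds are summable in $j$, and the Borel–Cantelli lemma applies. ■

**Lemma 6** *With probability tending to one,*

$$\sup_{x\in I,\ 1\le N\le\ell^4}|T|<\sqrt{2\ell}+\ell^{-1/3},\qquad\sup_{x\in I,\ 1\le N\le\ell^{7/4}}|T|<\sqrt{2\ell}-\ell^{-1/3}.$$

*Proof.* Cover the range of $N$ by $O(\ell^2)$ intervals $[N_0,N_0(1+1/\ell)]$. Fix one, and let $t=\sqrt{2\ell}\pm\ell^{-1/3}$. By (5.6), $|T|\ge t$ implies

$$|\widehat B(x+h\bar w,h)|\ge u_1:=t/d_{N_0(1+1/\ell)}-C/N_0.$$

Here $u_1\asymp\sqrt{\ell/N_0}$ and $\sqrt\pi N_0u_1^2\ge t^2/2-C(1+u_1)$. Set $u=\min(u_1,\ell^{2/5})$. Then $\min(\widehat V^+,\widehat V^-)\le0$ at the shifted location.

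The sums of $|a(\pm w_i)|$ and of $(1+|w_i|)|a'(\pm w_i)|$ are at most $CNe^{u^2}$. Thus, on $\mathcal E$, $\widehat V^\pm-V^\pm=o(1)$ uniformly, and $V^\pm$ is Lipschitz in $(nx,N)$ with constant $C\ell e^{u^2}$. So a fixed grid of at most $Cn\ell^6e^{2u^2}$ points contains one where $\min(V^+,V^-)\le1$. By (5.5), Markov's inequality and Lemma 2, this has probability at most

$$Cn\ell^6\exp\{2u^2-\sqrt\pi N_0u^2-cN_0\Lambda(u)\}.$$

If $u=\ell^{2/5}$, this is $o(1/n)$. Otherwise $N_0\Lambda(u)\asymp\ell\min(u,u^2)\gg u^2$, and the probability is at most

$$C\ell^6\exp\{\ell-t^2/2-c\ell\min(u,u^2)\}.$$

With the plus sign in $t$, $\ell-t^2/2\le-\ell^{1/6}$. With the minus sign, $\ell-t^2/2\le2\ell^{1/6}$, while $\ell\min(u,u^2)\ge c\ell^{1/4}$ for $N_0\le\ell^{7/4}$. In both cases the sum over the intervals tends to zero. ■

**Proof of Theorem 2.** For $N\ge\ell^4$, use Lemma 4. For $1\le N\le\ell^4$, Lemma 5 gives $\sup_x|Z|=\sqrt{2\ell}+o_P(1)$ uniformly, and Lemma 6 gives $\sup_x|T|\le\sqrt{2\ell}+o_P(1)$. This proves (2.2).

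Call the two sides of (2.3) $M_n$ and $M$. Lemma 5 and continuity show that $M<\infty$. By (2.2), $M_n\le M+o_P(1)$. By Lemma 4, $M_n+o_P(1)$ is at least the Gaussian supremum over $h\ge\ell^4/n$, which tends to $M$ in probability. ■

**Proof of Theorem 3.** By passing to subsequences, we may assume that one of three cases holds.

If $N\le\ell^{7/4}$, then $\omega=\infty$ and $q^2=2\ell-O(\log\ell)$. Lemma 6 gives the limit zero.

If $N\ge\ell^4$, then $\omega=0$, and $\sup_I|T-Z^\circ|=o_P(1/q)$ by Lemma 4. The result follows from a classical theorem (Leadbetter et al., 1983, Chapters 8 and 11). It states that if a centered stationary Gaussian process has covariance $1-\lambda_2s^2/2+o(s^2)$ at zero and $o(1/\log s)$ at infinity, then its maximal modulus on $[0,L]$ stays below $q$ with limiting probability $e^{-\tau}$ whenever $L\to\infty$ and $L\sqrt{\lambda_2}\,e^{-q^2/2}/\pi\to\tau$.

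It remains to treat $\ell^{7/4}\le N\le\ell^4$. Put $u=q/d_N$, which tends to zero.

*Step 1: blocks.* Changing $q$ by $O(N^{-1/2})$, or the endpoints of $I$ by $O(1/n)$, preserves (2.4). By (5.5) and (5.6), it therefore suffices to study the event $\{\min_I\min(\widehat V^+,\widehat V^-)\le0\}$.

Cut $I$ into alternating long and short pieces, of lengths $\ell^6/n$ and $2\ell^5/n$. On a piece $A$, keep in $V^\pm$ only the terms with $\mathrm{dist}(X_i,A)<\ell^5/n$. The omitted terms have $|w_i|\ge\ell$, so the estimates of Lemma 2 still hold. On $\mathcal E$, the truncated $V^\pm$ is within $n^{-\delta}$ of $\widehat V^\pm$. Different long pieces now use independent data.

We show that, uniformly in $A$ and in almost every $\eta$ with $|\eta|\le2n^{-\delta}$,

$$P\Big\{\min_A\min(V^+,V^-)\le\eta\Big\}=\frac{|A|}{|I|}\{\tau e^{-\kappa\omega}+o(1)\}.\tag{5.12}$$

The short pieces and a final incomplete piece then contribute $o(1)$. Multiplying over the long pieces, once with $\eta>n^{-\delta}$ and once with $\eta<-n^{-\delta}$, proves the theorem.

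Let $D^\pm$ count the points of $A$ where $V^\pm=\eta$ with negative derivative, and put $D=D^++D^-$. Apart from a nonvanishing factor, $(V^\pm)'$ is a sum of $O(\ell^6)$ distinct real exponentials with quadratic coefficients. By Rolle's theorem it has $O(\ell^6)$ zeros. Hence $D\le C\ell^6$, and almost every $\eta$ is almost surely not a critical value.

At the left endpoint of $A$, $P(V^\pm\le\eta)\le e^{\eta-S^\pm/2}=O(h)=o(|A|)$. So the left side of (5.12) is

$$ED+O\{\ell^6P(D\ge2)\}+o(|A|).\tag{5.13}$$

*Step 2: the expected count.* Write $V=V^+$; the other sign is the same. Let $Q$ be the tilted measure of Section 5.2 at location $x$, and let $f_x$ be the $Q$-density of $(V,hV')/q$. On $\{V=\eta\}$ we have $dP/dQ=e^{\eta-S/2}$. The area formula and Fubini's theorem give Rice's formula for almost every $\eta$:

$$ED^+=\frac1h\int_Ae^{\eta-S/2}\int_{-\infty}^0|y|f_x(\eta/q,y)\,dy\,dx.$$

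Under $Q$, the vector $(V,hV')/q$ is a combination of independent $\chi_1^2$ variables with coefficients

$$b_i=\frac{(a,-a')(w_i)}{2q\{1+a(w_i)\}}=(\sqrt\pi N)^{-1/2}\{(\psi,-\psi')(w_i)+O(ue^{-w_i^2/4})\}.$$

By Lemma 2 and $\int a'/(1+a)=0$, its mean is $O\{(Nu^4+u)/q\}=o(1)$. By the Lindeberg theorem, it converges to the centered normal law with covariance $\mathrm{diag}(1,3/2)$.

To obtain convergence of densities, split the sum into even and odd indices. The functions $\psi$ and $\psi'$ are linearly independent on $[0,1]$. So, for every $\theta\in\mathbb R^2$, each half has at least $cN$ indices with $|\theta^Tb_i|\ge c|\theta|/\sqrt N$. For large $N$, the characteristic function of each half is therefore bounded in modulus by

$$(1+c|\theta|^2/N)^{-cN}\le C(1+|\theta|^2)^{-2}.$$

Fourier inversion shows that $f_x$ converges uniformly to the normal density, and that each half has a bounded density. Each half also has a bounded fourth moment, since the mean estimate applies to it as well. Their convolution thus satisfies $f_x(\cdot,y)\le C(1+|y|)^{-4}$. By dominated convergence, the inner integral tends to $\sqrt{3/2}/(2\pi)$, uniformly in $x$ and $\eta$.

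Lemmas 1 and 2, with $q^2\sim2\ell$, give

$$S/2=q^2/2+\{\kappa+o(1)\}\ell^2/N+o(1).$$

With (2.4), this yields $ED=(|A|/|I|)\{\tau e^{-\kappa\omega}+o(1)\}$.

*Step 3: multiple crossings.* Put $U^\pm=(EV^\pm-V^\pm)/q$. This is a linear form in the $R_i-1$ with coefficients $\mp(\sqrt\pi N)^{-1/2}\{\psi(w_i)+O(ue^{-w_i^2/4})\}$, and similarly for its derivatives in $x/h$. By (5.7), $EV^\pm\sim q^2$ and $h^2E(V^\pm)''=O(u)$. Hence $U^\pm\sim q$ at a crossing, and $h^2(U^\pm)''=o(1)$ at a zero of $(V^\pm)''$.

Suppose there are crossings at $x_1\le x_2$. Put $s=(x_2-x_1)/h$ and fix a small $s_0>0$. We choose a linear form as follows.

* If the crossings belong to different signs, take the average of the two corresponding values of $U^\pm$. Its variance is $\{1-\Gamma(s)\}/2+o(1)$.
* If they belong to the same sign and $s\ge s_0$, take the average again. Its variance is $\{1+\Gamma(s)\}/2+o(1)$.
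* If they belong to the same sign and $s<s_0$, then $V-\eta$ has three zeros in $[x_1,x_2]$, so $V''(x_3)=0$ for some $x_3$ there. Take $U(x_1)+\frac25h^2U''(x_3)$. Its variance is $\frac85+\frac45\Gamma''\{(x_3-x_1)/h\}+o(1)$, which is below $1/2$ for small $s_0$.

In each case the form has variance at most $1-c$ and coefficients $O(N^{-1/2})$, and it is at least $q\{1-o(1)\}$. On $\{\max_iR_i\le8\ell\}$, the locations can be moved to a fixed grid of $\ell^C$ points while changing the form by at most one. Since $q/\sqrt N\to0$, (5.10) gives

$$P(D\ge2)\le\ell^Ce^{-(1+c)q^2/2}+O(n^{-3})=O(n^{-1-c'})$$

for some $c'>0$. Now (5.12) follows from (5.13). ■

### 5.4 Proof of Proposition 1

For $T_1$, let $i^*$ maximize $R_i$ among the indices with $X_i-h\in I$. Then $R_{i^*}\ge\log n$ with probability tending to one. Given $i^*$, every other $R_i$ is stochastically no larger than $\chi_1^2$. Hence $T_1(X_{i^*}-h,h)=cR_{i^*}+O_P(1)$.

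For $T_2$, let $K$ now denote the compactly supported kernel. At $x=X_i\in I$ we have $\bar w=0$, and (2.1) is proportional to

$$\sum_{|j|<N}jK(j/N)e^{-bj/N}R_{i+j}.$$

Consider the event that $R_{i+1}\ge1$ and $R_{i-j}\le n^{-1/N}$ for $1\le j<N$. On this event the sum is at least $ce^{-b}-Ce^bn^{-1/N}$ for $b\ge0$. Its zero therefore exceeds $(\log n)/(2N)-C$. The event has probability at least $cn^{-1/2}$, and there are at least $cn$ disjoint windows. So it occurs in one of them with probability tending to one. ■
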